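# The Memory Cost of Online Inference in Imprecise Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The forward algorithm lets a hidden Markov model (HMM) discard each observation after reading it. The standard algorithms for imprecise HMMs (iHMMs), whose parameters are sets of distributions, run backward in time and revisit the whole sequence. We ask how much of the past must be kept, for a fixed number of states, constant accuracy and worst-case data. Suppose that the local sets arrive with the data in a stream of $n$ items, and that at most $d\ge2$ states can emit each observed symbol. With more than $d$ states in all, the deterministic memory cost of the upper likelihood is $n^{(d-1)/(d+1)}$ bits, up to a logarithmic factor. With two states it is $n^{1/3}$, up to the same factor. The lower likelihood is harder: it requires linear memory, even with randomization, in a fixed two-state model learned by the imprecise Dirichlet model. Filtering, given positive lower likelihood, takes logarithmic memory with two states and requires linear memory in a fixed model with three.

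*Keywords:* hidden Markov models, imprecise probability, credal networks, filtering, streaming algorithms.

## 1. Introduction

Hidden Markov models are often applied to data that arrive one symbol at a time. The forward algorithm [2] suits this use, as it summarizes the past by one number per state. In floating-point arithmetic, $O(\log T)$ bits suffice to track the likelihood and the filtering distribution over $T$ steps.

Imprecise HMMs replace each local distribution with a closed convex set of distributions, called a credal set. Mauá, Antonucci and de Campos [1] gave algorithms for their likelihood and filtering bounds. With interval-valued parameters, one pass of these algorithms is as fast as its precise counterpart. The pass, however, starts at the last observation and ends at the first, so each new observation sends it through the entire past again.

This paper asks whether that is avoidable: *how much of the past must an iHMM remember?* Upper likelihood, lower likelihood and filtering have almost identical backward recursions, yet their memory costs turn out to be very different.

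Table 1 collects the results. A *fixed* model is homogeneous and known in advance. A *streamed* model varies in time and arrives with the data, in $n$ items overall. Its *ambiguity* $d$ is the largest number of states that can emit an observed symbol. The number $N$ of states and the accuracy are constants.

| Task and setting | Sufficient | Necessary |
|---|---|---|
| Upper likelihood, streamed, $N>d\ge2$ | $O(n^{\frac{d-1}{d+1}}\log n)$ | $\Omega(n^{\frac{d-1}{d+1}})$ deterministic, $\Omega(n^{\frac{d-1}{d+3}})$ randomized |
| Upper likelihood, streamed intervals, $N=2$ | $O(T^{1/3}\log T)$ | $\Omega(T^{1/3})$ deterministic |
| Lower likelihood, hardest fixed model, $N\ge2$ | $O(T)$ | $\Omega(T)$ randomized |
| Lower likelihood, fixed, all lower probabilities positive | $O(\log T)$ | |
| Filtering, streamed intervals, $N=2$ | $O(\log T)$ | |
| Filtering, hardest fixed model, $N\ge3$ | $O(T)$ | $\Omega(T)$ randomized |

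Table 1: Bits of memory on worst-case streams. Filtering assumes a positive lower likelihood.

The linear bounds say that, for these models, storing all the observations is optimal up to a constant factor. The fractional exponents have another cause. For the upper likelihood, any prefix has an accurate summary of $O(\log n)$ bits, but summaries of that size cannot be kept accurate under repeated updating.

We first discuss related work (Section 2) and set up the problem (Section 3). We then treat the upper likelihood (Section 4), the lower likelihood (Section 5) and filtering (Section 6). Section 7 concludes with the questions left open.

## 2. Related Work

The closest work is [1], from which we take the model, the tasks and the backward recursions. Similar recursions were developed by de Cooman et al. [4] under epistemic irrelevance, and by Krak et al. [5] in continuous time. Mauá et al. [6] showed that predictive inferences agree under strong independence and epistemic irrelevance. The complexity results in these papers concern running time.

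Forward propagation has also been considered. Benavoli et al. [7] noted that their general imprecise filter lacks the recursive form of the Bayesian one. Cohen [8] propagates a penalty function on the probability simplex, and Noack et al. [9] propagate polytopes of densities. For binary variables, the 2U algorithm of Fagiuoli and Zaffalon [10] propagates intervals of odds. Our two-state filter applies their idea and is included only for comparison. We know of no published memory lower bounds for the tasks studied here.

Mauá, de Campos and Zaffalon [11] approximate credal inferences by propagating pruned sets of vectors. The optimal size of a pruned convex set is due to Dudley [12] and to Bronshtein and Ivanov [13], and Lemma 1 adapts their packing argument. Agarwal et al. [14] maintain such summaries of a growing union of points in polylogarithmic space. Our sets are composed rather than united, and Theorem 2 shows that this changes the cost.

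Our linear lower bounds use the index problem from communication complexity [15]. Lemma 2 tracks the spread of the values compatible with one memory state, as Ajtai et al. [16] and Wang [17] do for deterministic counting. Theorem 3 hides a slightly biased coin in the stream, in the spirit of the coin problem [18].

## 3. Imprecise Hidden Markov Models and Streams

We follow the notation of [1]. An iHMM on states $\{1,\dots,N\}$ has an initial credal set $\Pi$, transition credal sets $A_t^i$ and emission credal sets $B_t^i$. We put $A_1^i=\Pi$. Each choice of one distribution from every set, made separately at every time, defines an HMM.

The likelihood bounds $\underline p(o_{1:t})$ and $\overline p(o_{1:t})$ are the extremes of the likelihood over these HMMs. The filtering bounds $\underline p(q_t|o_{1:t})$ and $\overline p(q_t|o_{1:t})$ are defined likewise. We consider the latter only when $\underline p(o_{1:t})>0$.

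Let $\underline b_t^j$ and $\overline b_t^j$ be the lower and upper probabilities of $o_t$ in $B_t^j$. For $x\in\mathbb R_+^N$, define

$$(L_tx)_i=\min_{a\in A_t^i}\sum_j a(j)\,\underline b_t^j\,x_j,\qquad (U_tx)_i=\max_{a\in A_t^i}\sum_j a(j)\,\overline b_t^j\,x_j .$$

These operators are monotone and positively homogeneous. Theorem 1 of [1] and its upper counterpart state that

$$\underline p(o_{1:t})=(L_1\cdots L_t\mathbf 1)_1,\qquad \overline p(o_{1:t})=(U_1\cdots U_t\mathbf 1)_1. \tag{1}$$

**Definition 1.** *For a* fixed model, *the stream is $o_1,\dots,o_T$, and the iHMM is homogeneous, specified by finitely many rationals and known in advance. For a* streamed model, *step $t$ begins with one item containing all $\underline b_t^j$ and $\overline b_t^j$. For each $i$ there follows a list of distributions with convex hull $A_t^i$, one distribution per item. There are at most $n$ items, and all numbers are rationals of $O(\log n)$ bits. The* ambiguity *is $\max_t|\{j:\overline b_t^j>0\}|$.*

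An interval-valued credal set on $N$ states has boundedly many vertices. Hence $n=\Theta(T)$ for interval-valued models, and the same holds when a fixed model is viewed as a streamed one.

An *online algorithm* knows $n$ (or $T$), reads the stream once, and answers after every step. A randomized algorithm must give each answer correctly with probability at least $2/3$. In lower bounds, its random bits and its position in the stream are not charged to its memory. A *$\kappa$-approximation* of a likelihood $p$ is a number in $[p/\kappa,\kappa p]$. Filtering bounds are approximated additively. Hidden constants may depend on $N$, on the accuracy and on the fixed model, if there is one.

For a fixed model, all the tasks can be solved in $O(T)$ bits by storing the stream and running the algorithms of [1].

## 4. Upper Likelihood

For a finite set $S$ of nonnegative vectors, write $h_S(x)=\max_{\alpha\in S}\alpha\cdot x$, with $h_\emptyset=0$. By (1), the past affects all later upper likelihoods through one function of this form. We begin by compressing such functions.

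An *$\eta$-oracle* for $S$ takes $x\ge0$ and returns a vector $c(x)\ge0$ that is coordinatewise at most some element of $S$ and satisfies $c(x)\cdot x\ge(1-\eta)h_S(x)$.

**Lemma 1.** *Let $S\subset\mathbb R_+^d$ be finite and $0<\eta\le1/2$. With $O(\eta^{-(d-1)})$ calls to an $\eta$-oracle, and storing only $O(\eta^{-(d-1)/2})$ vectors, one can build a set $C$ of at most that many vectors such that $(1-11d\eta)h_S\le h_C\le h_S$ on $\mathbb R_+^d$.*

*Proof.* Let $\mu_j=c(e_j)_j$, so that $\mu_j\le h_S(e_j)\le2\mu_j$. Drop the coordinates with $\mu_j=0$, and return $\{0\}$ if none remains. Rescale $\alpha_j$ to $\alpha_j/\mu_j$ and $x_j$ to $\mu_jx_j$. Now all entries of $S$ lie in $[0,2]$, and $1/d\le h_S\le2$ on the probability simplex.

Start with $C=\emptyset$ and scan a grid of $O(\eta^{-(d-1)})$ points that is $\eta$-dense in the simplex for the $\ell_1$ norm. At a point $x$, add $c(x)$ to $C$ if $c(x)\cdot x-h_C(x)>4\eta$. The difference may be computed with absolute error $\eta$.

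At the end, $h_C\ge h_S-7\eta$ on the grid. Both functions are 2-Lipschitz, so $h_C\ge h_S-11\eta\ge(1-11d\eta)h_S$ on the simplex. Homogeneity extends the bound to $\mathbb R_+^d$, and $h_C\le h_S$ is clear.

Suppose that $c$ is added at $x$, and $c'$ is added later at $x'$. Then $(c'-c)\cdot x'>3\eta$ and $(c-c')\cdot x\ge-2\eta$, so $(c'-c)\cdot(x'-x)>\eta$. Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. As $x'-x\in\mathbf 1^\perp$,

$$\|(x'+Pc')-(x+Pc)\|^2\ge4\,(x'-x)\cdot(c'-c)>4\eta .$$

The points $x+Pc$ lie in a bounded part of an affine space of dimension at most $d-1$. There are therefore $O(\eta^{-(d-1)/2})$ of them. □

Compressing after every step would call for $\eta$ of order $1/n$, and thus for about $n^{(d-1)/2}$ vectors. We compress less often and buffer the items in between. Given $0<\epsilon\le1$ and a bound $d$ on the ambiguity, the algorithm is as follows.

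1. **Initialization:** Set $\nu=\lceil n^{(d-1)/(d+1)}\rceil$, $\eta=\epsilon\nu/(50dn)$ and $C=\{e_1\}$. The buffer is empty.
2. **Propagation:** Store each listed $a\in A_t^i$ in the buffer as the row $(a(j)\overline b_t^j)_j$. After every $\nu$ items:
   - (a) If the buffer holds complete steps $s+1,\dots,t$, replace $C$ with a compression of $h_C\circ U_{s+1}\circ\cdots\circ U_t$, and delete those steps.
   - (b) Replace each stored list of the unfinished step with its compression.
3. **Output:** Whenever a step $t$ is completed, report $h_C(U_{s+1}\cdots U_t\mathbf 1)$, where $s+1,\dots,t$ are the buffered steps.

The operators here are evaluated on the stored lists. The next theorem gives the accuracy and the cost.

**Theorem 1.** *On streamed models of ambiguity at most $d$, the algorithm outputs $(1+\epsilon)$-approximations of all upper likelihoods. It uses $O(n^{(d-1)/(d+1)}\log n)$ bits and $O(n^3)$ arithmetic operations.*

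*Proof.* Apart from the test in Lemma 1, no subtraction is needed. We use floating-point numbers, rounded downward, with zero represented exactly. All nonzero quantities lie between $2^{-O(n\log n)}$ and $2^{O(n\log n)}$, so exponents take $O(\log n)$ bits. Mantissas of $O(\log n)$ bits keep the relative error of any chain of $O(n)$ operations below $\eta/2$, and make the test accurate enough.

The function in step 2(a) is $h_S$, where $S$ consists of the products $\alpha M_{s+1}\cdots M_t$ with $\alpha\in C$ and with row $i$ of $M_\tau$ taken from the stored list for $A_\tau^i$. These products are supported on the at most $d$ states that can emit $o_t$.

To implement the oracle, evaluate $h_C(U_{s+1}\cdots U_tx)$ from right to left and record the maximizers. Then multiply them out from left to right. Rounding is downward and each pass loses at most a factor $1-\eta/2$, so this is an $\eta$-oracle. In step 2(b) the rows again have a common support of size at most $d$, and the oracle scans the list.

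Each compressed set has $O(\eta^{-(d-1)/2})=O((n/\nu)^{(d-1)/2})=O(\nu)$ vectors. The buffer holds at most $N$ compressed lists and $\nu$ further items, so the memory is $O(\nu\log n)$. Each of the at most $n/\nu$ compression rounds makes $O(\nu^2)$ calls of cost $O(\nu)$. This gives the time bound.

For the accuracy, fix an output time. Consider the value that exact evaluation would give from the stored data and the unread items. Initially it is the true upper likelihood. By monotonicity and homogeneity, each of steps 2(a) and 2(b) multiplies it by a factor in $[1-11d\eta,1]$. Rounding the inputs and the final evaluation contributes a factor in $[1-\eta,1]$. The total factor is at least

$$1-23d\eta n/\nu\ \ge\ 1-\epsilon/2\ \ge\ 1/(1+\epsilon). \qquad\square$$

### 4.1. Deterministic Lower Bounds

Lemma 1 with constant $\eta$ summarizes any prefix in $O(\log n)$ bits. A polynomial lower bound must therefore use many points of the stream. We force a small error in each of many rounds, always in the same direction.

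**Definition 2.** *A $(K,\gamma)$-gadget consists of* write segments *$W_s$, $s\in\{0,1\}^K$, of a common length,* read segments *$R_z$ of a common length, and numbers $v(s,z)>0$, such that:*

1. *after a fixed prefix, the stream $W_{s^1}R_{z^1}\cdots W_{s^m}R_{z^m}$ has upper likelihood $\prod_rv(s^r,z^r)$;*
2. *for all $s\ne s'$ there is a $z$ for which $v(s,z)$ and $v(s',z)$ differ by a factor of at least $1+\gamma$.*

**Lemma 2.** *If $(1+\gamma)^m>\kappa^2$, a deterministic $\kappa$-approximation algorithm for $m$ rounds of a $(K,\gamma)$-gadget needs at least $K$ bits.*

*Proof.* Suppose that there are fewer than $2^K$ memory states. We build two streams of $r$ rounds that reach the same state and whose upper likelihoods have ratio at least $(1+\gamma)^r$. The case $r=0$ is trivial.

From the common state, two distinct segments $W_s$ and $W_{s'}$ lead to the same state. Exchanging their names if necessary, choose $z$ with $v(s,z)\ge(1+\gamma)v(s',z)$. Append $W_sR_z$ to the stream with the larger value and $W_{s'}R_z$ to the other. After $m$ rounds both streams receive the same answer, which cannot be correct for both. □

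**Theorem 2.** *Let $\kappa\ge1$ be constant. Deterministic online $\kappa$-approximation of the upper likelihood requires:*

- (a) *$\Omega(n^{(d-1)/(d+1)})$ bits for streamed models with ambiguity $d\ge2$ and $d+1$ states;*
- (b) *$\Omega(T^{1/3})$ bits for streamed interval-valued models with two states;*
- (c) *for each $\delta>0$, $\Omega(T^{1-\delta})$ bits for some fixed interval-valued model depending on $\delta$.*

*Proof.* (a) Let $H$ be a power of two. Index the $K=H^{d-1}$ bits of $s$ by the grid $\{0,1/H,\dots,(H-1)/H\}^{d-1}$. Fix a power of two $D\ge2d$. For grid points $w$ and $z$, put

$$c_w=\frac1D\Big(w,\ d-\frac{\|w\|^2}2+\frac{s_w}{2H^2}\Big),\qquad y_z=(z,1),\qquad g_z=d+\frac{\|z\|^2}2 .$$

The entries of $c_w$ are nonnegative and sum to less than one. Moreover,

$$D\,c_w\cdot y_z=g_z-\frac{\|w-z\|^2}2+\frac{s_w}{2H^2}.$$

Distinct grid points are at distance at least $1/H$, so the maximum over $w$ is attained at $w=z$:

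$$v(s,z):=\max_wc_w\cdot y_z=\frac1D\Big(g_z+\frac{s_z}{2H^2}\Big). \tag{2}$$

Let states $1,\dots,d$ emit the observed symbol surely. State $d+1$ is absorbing and never emits it. The prefix is one step that starts the chain in state 1.

The segment $W_s$ is one step. In it, state 1 has the list $\{c_w\}$, with the missing mass placed on $d+1$, and the other states move to $d+1$. The segment $R_z$ is also one step. In it, state $j\le d$ moves to 1 with probability $y_z(j)$ and to $d+1$ otherwise.

By (2) and $g_z\le3d/2$, this is a gadget with $\gamma=1/(3dH^2)$. Lemma 2 applies with $m=O(H^2)$. The stream has $O(mK)=O(H^{d+1})$ items and forces $H^{d-1}$ bits.

(b) Let $K\ge2$ and $p_k=1+k/K$ for $0\le k\le K$. The prefix again starts the chain in state 1. The segment $W_s$ has steps labeled $K,K-1,\dots,1$, in this order. In step $k$, state 2 is absorbing and state 1 is retained with probability in $[1-s_k/K,1]$. The observed symbol has probabilities $(p_{k-1}/p_k,1)$ in the two states.

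For $z\in\{p_0,\dots,p_{K-1}\}$, the segment $R_z$ has two steps. The first keeps the state and has emission probabilities $(z/2,1/2)$. The second sends both states to 1 and has emission probabilities $(1,1)$.

Apply (1) to one round, omitting the factor contributed by later rounds. The read segment gives the vector $\frac12(z,1)$. After step $k$ the vector is $\frac12(r_k/p_k,1)$, where

$$r_0=z,\qquad r_k=r_{k-1}+\frac{s_k}K\max(p_k-r_{k-1},0).$$

Thus $v(s,z)=r_K/4$, and every $r_k$ lies in $[1,2]$.

Let $k$ be the largest index at which $s$ and $s'$ differ, and take $z=p_{k-1}$. The updates with labels below $k$ change nothing. Update $k$ creates a difference of $1/K^2$. The remaining updates are the same increasing maps for $s$ and $s'$, with slopes at least $1-1/K$. The final difference is at least $(1-1/K)^K/K^2\ge1/(4K^2)$. We obtain a gadget with $\gamma=1/(8K^2)$, and Lemma 2 forces $K$ bits within $T=O(K^3)$ steps.

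(c) Choose $d$ with $(d-1)/(d+1)>1-\delta$. We build a fixed model that executes programs on registers $x_1,\dots,x_d,u,v$. The finite instruction set $I$ contains a no-op and, for all distinct registers $f$ and $g$,

$$f\leftarrow0,\qquad f\leftarrow f/2,\qquad f\leftarrow f+g,\qquad f\leftarrow\max(f,g).$$

Each register $f$ is a state that emits $\#$. Each pair $(f,\sigma)$ with $\sigma\in I$ is a state that emits $\sigma$. An absorbing state $\dagger$ emits a symbol that our streams never contain. The chain starts in $v$, and the transitions are as follows.

- From $f$, the chain moves to $(f,\sigma)$ with $\sigma$ uniform.
- If $\sigma$ leaves $f$ with a linear value $\sum_g\lambda_gg$, then $(f,\sigma)$ moves to each $g$ with probability $\lambda_g/2$, and to $\dagger$ otherwise.
- If $\sigma$ is $f\leftarrow\max(f,g)$, then $(f,\sigma)$ moves to $\dagger$ with probability $1/2$, and to each of $f$ and $g$ with probability in $[0,1/2]$.

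Take $\#$ as the prefix. In (1), each subsequent pair of observations $\sigma\#$ executes $\sigma$ on the register coordinates and multiplies them by $1/(2|I|)$. The instructions are executed from last to first.

Let $R_z$ encode, in reverse, a program for $x\leftarrow v\,y_z$. Let $W_s$ encode, in reverse, a program for $v\leftarrow\max_wc_w\cdot x$ that builds each $c_w\cdot x$ in $u$. All coefficients have $O(\log H)$ binary digits, so Horner's rule computes each linear form in $O(\log H)$ instructions. Pad the programs with no-ops to common lengths.

This is the gadget of (a), with all values multiplied by a common factor and with rounds of length $O(K\log K)$. It forces $K$ bits within $T=O(K^{(d+1)/(d-1)}\log K)$ steps. □

### 4.2. Randomized Algorithms

Random errors may cancel, so Lemma 2 does not apply to randomized algorithms. Polynomial memory is still necessary.

**Theorem 3.** *In the setting of Theorem 2(a), randomized algorithms require $\Omega(n^{(d-1)/(d+3)})$ bits.*

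*Proof.* Use $m=H^4$ independent rounds of the gadget in (a), and let $\beta=c_0/H^2$ for a constant $c_0$. Under hypothesis $P_0$, the string $s$ and the point $z$ of a round are uniform and independent. Hypothesis $P_1$ differs only in that $s_z=1$ with probability $(1+\beta)/2$. By (2),

$$\ln\overline p=\sum_r\ln(g_{z^r}/D)+\sum_r\theta_{z^r}s^r_{z^r},\qquad\theta_z=\ln\Big(1+\frac1{2H^2g_z}\Big)=\Theta(H^{-2}).$$

Given the points $z^r$, the last sum has variance $O(1)$ under both hypotheses, and its two means differ by $\Omega(c_0)$. Take $c_0$ large in terms of $\kappa$ and $d$. By Chebyshev's inequality, the points $z^r$ and the final answer then identify each hypothesis with probability at least $0.6$.

Suppose that the algorithm uses $M$ bits. Its *transcript* consists of its random bits and, for each round, the memory $Y$ after the write segment and the point $z$. The transcript determines the final answer. Its two laws are therefore at total variation distance at least $0.2$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $0.08$.

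Condition on the random bits and on the transcript of the earlier rounds. Then $Y$ is a function of $s$. Writing $\xi_z=2s_z-1$, the likelihood ratio of $(Y,z)$ is $1+\beta\,\mathbb E_0[\xi_z|Y]$. The divergence contributed by this round is at most its $\chi^2$ divergence, which is

$$\frac{\beta^2}K\sum_z\mathbb E_0\big[\mathbb E_0[\xi_z|Y]^2\big]\le\frac{2\beta^2}K\sum_zI(s_z;Y)\le\frac{2\beta^2}KI(s;Y)\le\frac{2\beta^2M\ln2}K .$$

Mutual information is taken under $P_0$. The first inequality is Pinsker's, and the second uses the independence of the bits.

The chain rule gives $0.08\le2c_0^2M\ln2/K$. Hence $M=\Omega(H^{d-1})$, while $n=O(mK)=O(H^{d+3})$. □

## 5. Lower Likelihood

Lemma 1 rests on the fact that one rescaling makes a maximum of nonnegative linear forms comparable to a constant on the simplex. A minimum of such forms can instead carry independent information at linearly many scales. This already happens in very simple models.

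**Definition 3.** *A fixed two-state iHMM is* sticky *if, for some $0<\ell<1$, $b>0$ and $\rho>1/\ell$:*

1. *each state is retained with probability in $[\ell,1]$;*
2. *there are symbols $\uparrow$ and $\downarrow$ whose lower emission probabilities in the two states are $(\rho b,b)$ and $(b,\rho b)$, respectively;*
3. *both lower initial probabilities are positive.*

Such models arise from the imprecise Dirichlet model [3], the learning method used in [1]. For example, take two training sequences of length 99, one staying in each state, with symbol counts $(66,33)$ and $(33,66)$. Prior strength 2 gives a sticky model with $\ell=0.98$ and $\rho=2$. More data of this kind make all the intervals arbitrarily narrow.

**Theorem 4.** *For every sticky model and every constant $\kappa\ge1$, randomized online $\kappa$-approximation of the lower likelihood requires $\Omega(T)$ bits.*

To prove this, we describe how $L_t/b$ acts on a vector $(x,y)$ when $t\ge2$. The symbol $\uparrow$ multiplies $x$ by $\rho$, and $\downarrow$ multiplies $y$ by $\rho$. The larger coordinate is then replaced by $\ell$ times itself plus $1-\ell$ times the smaller one.

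A *program* is a word in these two symbols, written in the order of execution, which is the reverse of the order in time. Put $u=\ln(\rho\ell)$ and $v=\ln(\rho/\ell)$, so that $0<u<v$.

**Lemma 3.** *Run a program from $(1,1)$. Let $n_\uparrow$ and $n_\downarrow$ count the symbols among its first $\tau$, and let $h_\tau=n_\uparrow u-n_\downarrow v$. If $h_\tau\ge0$ throughout, then after $\tau$ symbols*

$$y=\rho^{n_\downarrow},\qquad e^{h_\tau}\le\frac xy\le e^{h_\tau}\Big(1+\sum_{\sigma=1}^\tau e^{-h_\sigma}\Big).$$

*The same holds with both the coordinates and the symbols exchanged.*

*Proof.* Let $r_\tau$ be the ratio $x/y$ after $\tau$ symbols. By induction, the ratio just after the $\tau$th multiplication is at least $e^{h_\tau}/\ell>1$. So $x$ is the coordinate replaced, and $r_\tau=e^{h_\tau-h_{\tau-1}}r_{\tau-1}+1-\ell$. Divide by $e^{h_\tau}$ and sum. □

*Proof of Theorem 4.* We reduce from the index problem. Alice holds $s\in\{0,1\}^K$ and sends one message to Bob, who holds $i$ and must output $s_i$ with probability at least $2/3$. The message must have $\Omega(K)$ bits, even with shared randomness [15].

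Let $k$ be a positive integer, to be fixed below, and let $m=\lceil kv/u\rceil$. Then $mu\ge kv$ and $mv\ge ku$. Define the blocks

$$Z(0)=\ \uparrow^k\downarrow^{2m},\qquad Z(1)=\ \downarrow^m\uparrow^k\downarrow^m .$$

Let $\Delta=2mv-ku\ge u$ and $j=\lceil(K-i)\Delta/u\rceil$. Consider the program

$$\underbrace{\uparrow^j\,Z(s_K)\cdots Z(s_{i+1})}_{P'}\ \ \underbrace{Z(s_i)\cdots Z(s_1)}_{P''}.$$

The stream is one symbol $\uparrow$ followed by this program in reverse. Its last $j$ symbols depend only on $i$, and the rest depends only on $s$. Its length is $t=O(kK)$. By (1) and the positive lower initial probabilities, its lower likelihood is within a constant factor of $b^t\max(x,y)$, where $(x,y)$ is the result of the program. In what follows, constants do not depend on $k$, $K$, $i$ or $s$.

Consider $P'$ first. Each block lowers $h$ by $\Delta$. Since $mv\ge ku$, the lowest value within a block is the one at its end. The final value lies in $[0,u)$. Thus $h\ge0$ throughout, and $h\ge(r-1)\Delta$ during $Z(s_{i+r})$.

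A run of equal symbols on which $h\ge h_*$ contributes at most $e^{-h_*}/(1-e^{-u})$ to the sum in Lemma 3. Each block has at most three runs, so the whole sum is $O(1)$. Both coordinates after $P'$ are therefore within a constant factor of $\rho^{2m(K-i)}$. By monotonicity and homogeneity, we may run $P''$ from $(1,1)$ and multiply by this number, at the cost of a constant factor.

Put $Y=\rho^{2mi}\ell^{i(2m+k)}$. There are two cases.

*Case $s_i=1$.* Apply the exchanged form of Lemma 3 to $P''$, with $h'=n_\downarrow u-n_\uparrow v$. In the first block $h'\ge0$, because $mu\ge kv$. Each block raises $h'$ by $\Delta'=2mu-kv\ge kv$. In the $r$th subsequent block, $h'\ge r\Delta'-kv\ge(r-1)\Delta'$. The sum in the lemma is again $O(1)$. At the end, $x\le y=O(e^{h'}\rho^{n_\uparrow})=O(Y)$.

*Case $s_i=0$.* The first $k$ symbols leave $y=1$. Each later $\uparrow$ multiplies $y$ by at least $\ell$, and each $\downarrow$ multiplies it by at least $\rho\ell$. At the end, $y\ge\ell^{-k}Y$.

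Let $V=b^t\rho^{2mK}\ell^{i(2m+k)}$, which does not depend on $s$. For a constant $C_0$ depending only on the model, we have shown that

$$\underline p(o_{1:t})\le C_0V\ \text{ if }s_i=1,\qquad \underline p(o_{1:t})\ge\ell^{-k}V/C_0\ \text{ if }s_i=0. \tag{3}$$

Fix $k$ with $\ell^{-k}>C_0^2\kappa^2$. Alice runs the algorithm on her part of the stream and sends its memory. Bob supplies $\uparrow^j$ and reads $s_i$ from the answer. We may take $K=\Omega(T)$, which proves the theorem. □

The zero lower probability of a change of state matters here. Without it, Doeblin's classical contraction argument gives logarithmic memory.

**Proposition 1.** *If all lower transition and emission probabilities of a fixed model are positive, its lower likelihood can be $(1+\epsilon)$-approximated online with $O(\log T)$ bits.*

*Proof.* Let $\delta>0$ bound these probabilities from below. For positive vectors $x$ and $y$, let $J(x,y)$ be the smallest interval containing all ratios $x_j/y_j$.

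Taking $a$ to be the minimizer for $x$ and then for $y$ shows that $(L_\tau x)_i/(L_\tau y)_i$ lies between two averages of these ratios, with weights proportional to $a(j)\underline b_\tau^jy_j$. Hence $J(L_\tau x,L_\tau y)\subseteq J(x,y)$. For $\tau\ge2$, all these weight vectors dominate $\delta$ times the probability vector proportional to $(\underline b_\tau^jy_j)_j$. The length of the interval is then multiplied by at most $1-\delta$.

Start from $x=L_t\mathbf 1$ and $y=\mathbf 1$, for which $J\subseteq[\delta,1]$, and apply the preceding $w$ operators. The resulting interval has length at most $(1-\delta)^w$ and contains $\underline p(o_{1:t})/\underline p(o_{1:t-1})$. The last $O(\log T)$ symbols thus determine this ratio within a factor $1+\epsilon/(4T)$. For smaller $t$ it is computed directly. It remains to multiply the estimates in floating-point arithmetic. □

## 6. Filtering

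With two states, the posterior credal set is an interval and can be propagated forward. A third state can serve as a reference against which the lower likelihood of the other two is measured.

**Theorem 5.**

- (a) *For streamed two-state models with positive lower likelihood, both filtering bounds can be computed online within any constant error $\epsilon>0$ using $O(\log n)$ bits.*
- (b) *There is a fixed interval-valued three-state model for which computing $\overline p(Q_t=3|o_{1:t})$ online within any constant error $\epsilon<1/2$ requires $\Omega(T)$ bits, even with randomization.*

*Proof.* (a) Among the attainable forward vectors $\alpha(j)=\mathbb P(o_{1:t},Q_t=j)$, keep two with the smallest and largest odds $\alpha(1)/\alpha(2)\in[0,\infty]$. No attainable vector is zero, and each is a nonnegative combination of these two.

The next odds are linear-fractional, and hence monotone, in the current odds and in each local parameter separately. The new extremes are found by trying the two stored vectors with all interval endpoints. Multiplying the entries of a forward vector by factors in $[1-\eta,1]$ changes all later odds by a factor of at most $1/(1-\eta)$. Rounding with relative error $O(\epsilon/n)$ per step therefore suffices.

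(b) The initial distribution is uniform. States 1 and 2 are each retained with probability in $[1/2,1]$ and otherwise move to each other. State 3 is absorbing. The emissions are precise:

| State | $\uparrow$ | $\downarrow$ | $\circ$ |
|---|---|---|---|
| 1 | 3/10 | 1/10 | 3/5 |
| 2 | 1/10 | 3/10 | 3/5 |
| 3 | 1/3 | 1/3 | 1/3 |

States 1 and 2, with a uniform initial distribution, form a sticky model $\Lambda_1$ with $\ell=1/2$, $\rho=3$ and $b=1/10$. Bayes' rule gives

$$\overline p(Q_t=3|o_{1:t})=\frac1{1+2X},\qquad X=3^t\,\underline p_{\Lambda_1}(o_{1:t}).$$

Take the stream from the proof of Theorem 4. Since $2mK\le t$ and $i\ge1$, the number

$$3^tV=(3/10)^t\,3^{2mK}\,2^{-i(2m+k)}$$

lies between $2^{-O(t)}$ and $2^{-k}$.

Appending $\circ$ multiplies $X$ by exactly $9/5$. Bob knows $V$, so he can append $j'=O(t)$ such symbols with $(9/5)^{j'}3^tV\in[2^{-k/2},2\cdot2^{-k/2}]$. By (3), the extended stream has

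$$X\le2C_02^{-k/2}\ \text{ if }s_i=1,\qquad X\ge2^{k/2}/C_0\ \text{ if }s_i=0. \tag{4}$$

For a large enough constant $k$, the upper probability exceeds $1/2+\epsilon$ in the first case and is below $1/2-\epsilon$ in the second. The index problem again gives $\Omega(K)=\Omega(T)$ bits. □

### 6.1. Prediction and Dominance

In this model, state 3 is never entered or left. Its predictive and filtering probabilities are equal, so Theorem 5(b) also holds for prediction. Predictive bounds on the next state are the same under epistemic irrelevance [6, Theorem 1], so the result holds under that interpretation too.

The construction also applies to the classifier of [1], in which $\Lambda_1$ *dominates* $\Lambda_2$ when $\underline p_{\Lambda_1}(o_{1:t})>\overline p_{\Lambda_2}(o_{1:t})$.

**Corollary 1.** *There are a fixed two-state iHMM $\Lambda_1$ and a precise one-state model $\Lambda_2$ for which deciding online whether $\Lambda_1$ dominates $\Lambda_2$ requires $\Omega(T)$ bits, even with randomization.*

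*Proof.* Take $\Lambda_1$ as above, and let $\Lambda_2$ emit the three symbols uniformly. Dominance means $X>1$. For large $k$, this determines $s_i$ by (4). □

## 7. Conclusion

The likelihood and filtering recursions for iHMMs look alike, but their online memory costs differ. With two states and time-varying intervals, filtering takes logarithmic memory, the upper likelihood takes about $T^{1/3}$ bits deterministically, and the lower likelihood needs $\Omega(T)$ bits. The upper likelihood has a sublinear algorithm for every fixed number of states. Filtering with three states, the lower likelihood and classification by dominance have none in general.

Three questions remain open. For randomized computation of the upper likelihood, we have only placed the exponent between $(d-1)/(d+3)$ and $(d-1)/(d+1)$. As a function of $N\ge3$ alone, the deterministic exponent for streamed models lies between $(N-2)/N$ and $(N-1)/(N+1)$. Finally, our lower bounds use worst-case streams, and less memory may suffice when the data are drawn from an HMM contained in the model.
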